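# ETH-Tight Treewidth Bounds for Validating Property Graph Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape languages such as SHACL and its property-graph extension ProGS express domain constraints on knowledge graphs. Seifer, Lämmel and Staab showed that validation against recursive ProGS shapes is NP-complete. We determine how its running time depends on the treewidth $w$ of the graph, the length $m$ of the shapes and the largest counting threshold $t$. Let $F(b,1)=b$, and let $F(b,t)=\min\{tb\log(2+b/\log t),\,2^b\log t\}$ for $t\ge2$. If value predicates and comparisons take polynomial time, validation takes time $2^{F(cmw,t)}$ times a polynomial, for an absolute constant $c$. Under the Exponential Time Hypothesis (ETH), this is optimal up to the value of $c$, already for two stratified SHACL shapes. In particular, the optimal dependence on treewidth under ETH is $2^{\Theta(w\log w)}$ for the hardest fixed sets of shapes. With unrestricted thresholds, the optimal time on inputs $I$ is $|I|^{2^{\Theta(mw)}}$.

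**Keywords:** Property Graphs · Graph Validation · SHACL · Treewidth

## 1 Introduction

Knowledge graphs are checked against domain constraints by means of shapes. ProGS, introduced by Seifer, Lämmel and Staab [16], extends the core of SHACL [4] to property graphs. Its shapes may be recursive, may apply to edges, and may count incident edges as well as nodes reached by a path. The main result of [16] is that validation is NP-complete, as it is for SHACL.

NP-completeness does not say which inputs are expensive. Trying all assignments of shapes to nodes and edges takes time exponential in the size of the graph, even when the graph has small separators. Known algorithms for counting logics exploit such separators in single-exponential time [15]. However, they count only adjacent nodes, and they treat the formula as fixed.

Consider a constraint $\leqslant_1 \mathit{worksFor}/\mathit{ownedBy}.s$. It says that the employers of a person have, between them, at most one owner of shape $s$. Suppose that $w$ companies separate the employees from the owners. A validator needs more than the number of such owners for each company, because it must know which companies share an owner. We measure how much information of this kind crosses a separator, and show that under ETH it determines the cost of validation.

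*Contributions.* Let $m$ be the length of the shapes, $t$ their largest threshold and $w$ the treewidth of the graph. Assuming polynomial-time value predicates and comparisons, we give an algorithm for all of ProGS with an explicit running time in these three parameters (Theorem 1). Under ETH we prove a lower bound that matches it up to a constant factor in the argument $mw$ (Theorem 3). The lower bound holds along every efficiently computable monotone path through the parameter space on which $mw$ is unbounded. Table 1 shows three cases.

Without any hypothesis, we show that validation is NP-complete on graphs of logarithmic treewidth, for two shapes in which only one number varies (Corollary 3). All hard instances lie within SHACL. Hence ProGS is no harder than SHACL in this finer sense either.

**Table 1.** Optimal running time under ETH, up to factors polynomial in the input size $|I|$.

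| Thresholds | Time |
|---|---|
| $t=1$ | $2^{\Theta(mw)}$ |
| $2\le t\le (mw)^{O(1)}$ | $2^{\Theta(t\,mw\log(mw))}$ |
| unrestricted | $\lvert I\rvert^{2^{\Theta(mw)}}$ |

*Outline.* Section 2 recalls ProGS and fixes the parameters. Section 3 introduces profiles, which describe what crosses a separator. Section 4 states the complexity bounds, and Section 5 gives a faster algorithm for shapes that count only locally. Related work is discussed in Section 6, and Section 7 concludes. The appendix proves the three theorems.

## 2 Foundations

Logarithms are to base 2. We write $[h]=\{1,\dots,h\}$.

### 2.1 Property Graphs and Shapes

We recall the definitions of [16].

**Definition 1 (Property Graph).** A property graph $G=(N,E,\rho,\lambda,\sigma)$ has disjoint finite sets $N$ of nodes and $E$ of edges, together called *elements*. The function $\rho:E\to N\times N$ gives the source and destination of each edge. The functions $\lambda$ and $\sigma$ give each element finitely many labels and property values.

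Path expressions are built from edge labels $l$:
$$p::= l\mid p^-\mid p/p\mid p\|p\mid p{*}\mid p{+}\mid {?p}.$$
The set $\llbracket p\rrbracket^n$ consists of the nodes reached from $n$ by a walk matching $p$. Node and edge constraints are
$$\begin{aligned}
\phi_N&::=\xi_N\mid s_N\mid\neg\phi_N\mid\phi_N\wedge\phi_N\mid{\geqslant_i}\,p.\phi_N\mid{\geqslant_i^{\leftarrow}}\phi_E\mid{\geqslant_i^{\rightarrow}}\phi_E,\\
\phi_E&::=\xi_E\mid s_E\mid\neg\phi_E\mid\phi_E\wedge\phi_E\mid{\Leftarrow}\phi_N\mid{\Rightarrow}\phi_N .
\end{aligned}$$
Here $s_N,s_E$ are shape names. The *static* constraints $\xi_N,\xi_E$ comprise $\top$, identities, labels, restrictions on property values and comparisons. They mention no shape and are true or false at each element. We assume throughout that they can be evaluated in polynomial time, as does the proof of membership in NP in [16]. We use $\vee$, $\exists$ and $\leqslant_i$ as the usual abbreviations.

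A shape $\langle s,\phi_s,q_s\rangle$ consists of a name, a node or edge constraint, and a target query. The query selects elements by identity, label or property, or selects nothing ($\bot$). For a set $S$ of shapes, an *atom* $s(x)$ pairs a node shape with a node or an edge shape with an edge.

An *assignment* $\Sigma$ maps atoms to $\{0,0.5,1\}$. It is *total* if it avoids $0.5$. The value $\llbracket\phi\rrbracket^{\Sigma,x}\in\{0,0.5,1\}$ is defined as follows.

- A static constraint has its truth value, and a name $s$ has value $\Sigma(s(x))$.
- Negation maps $v$ to $1-v$, and conjunction takes the minimum.
- ${\Leftarrow}\psi$ and ${\Rightarrow}\psi$ take the value of $\psi$ at the source and the destination, respectively.
- The three *number restrictions* range over $\llbracket p\rrbracket^x$, the incoming edges and the outgoing edges of $x$, respectively. For $\theta\in\{0.5,1\}$, a restriction with *threshold* $i$ has value at least $\theta$ exactly if its argument has value at least $\theta$ at $i$ or more of these elements.

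**Definition 2 (Validation).** An assignment is *strictly faithful* if $\Sigma(s(x))=\llbracket\phi_s\rrbracket^{\Sigma,x}$ for every atom, and $\Sigma(s(x))=1$ whenever $q_s$ selects $x$. The problem VALID asks, given $I=(G,S)$, whether such an assignment exists. In that case $G$ *conforms* to $S$.

### 2.2 Parameters

The *length* $m$ of $S$ is the number of symbols in its constraints, including path expressions. A number counts as one symbol. We let $t$ be the largest threshold of a number restriction, and at least 1. Thresholds may be written in binary.

A *tree decomposition* of an undirected graph is a tree whose nodes carry sets of vertices, called *bags*. The ends of each edge share a bag, and the bags containing any given vertex form a non-empty subtree. Consequently, a connected subgraph that meets two bags meets every bag between them. The *treewidth* is the least possible size of a largest bag, minus one. We let $w$ be the treewidth of the simple undirected graph underlying $G$, and at least 1. Korhonen [11] computes a decomposition with bags of size at most $2w+2$ in time $2^{O(w)}|G|^{O(1)}$.

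ETH [9] asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

## 3 Profiles

### 3.1 Definition of Profiles

Seen from a separator, a counted node is described by the set of separator points from which it can be reached. A number restriction enters the separator at some set $A$ of points, and it counts only up to $t$.

**Definition 3 (Profile).** Let $P$ be a finite set of *points*, and let $\mathcal Y$ be a finite family of subsets of $P$, with repetitions allowed. The *$t$-profile* of $\mathcal Y$ is the function
$$f(A)=\min\bigl\{t,\ |\{T\in\mathcal Y: T\cap A\ne\emptyset\}|\bigr\}\qquad(A\subseteq P),$$
where members are counted with multiplicity.

*Example 1.* Let $P=\{1,2\}$ be two companies and $t=2$. A shared owner gives the family $(\{1,2\})$, and separate owners give $(\{1\},\{2\})$. The two profiles agree on single points but differ on $P$.

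### 3.2 The Number of Profiles

For real $b>0$ define
$$F(b,1)=b,\qquad F(b,t)=\min\Bigl\{t\,b\log\Bigl(2+\frac b{\log t}\Bigr),\ 2^b\log t\Bigr\}\quad(t\ge2).$$

**Proposition 1.** *There are at most $2^{6F(b,t)}$ different $t$-profiles on $b\ge1$ points.*

*Proof.* Let $f$ be the profile of $\mathcal Y$, and let $H=\{u: f(\{u\})=t\}$. Then $f(A)=t$ whenever $A$ meets $H$. So $f$ is determined by $H$ and the multiset of non-empty sets $T\setminus H$ for $T\in\mathcal Y$. Every point lies in fewer than $t$ of these sets. For $t=1$ the multiset is empty, which gives the bound $2^b$.

Let $t\ge2$. The sizes of the sets sum to at most $tb$. For $0<z\le1/2$, the standard generating-function estimate bounds the number of such multisets by
$$z^{-tb}\prod_{\emptyset\neq T\subseteq P}\frac1{1-z^{|T|}}\ \le\ z^{-tb}\exp\bigl(2(1+z)^b\bigr),$$
using $1/(1-y)\le e^{2y}$ for $0\le y\le1/2$. Take $z=\min\{1/2,(\ln t)/b\}$. Then $(1+z)^b\le t$ and $1/z\le(2+b/\log t)^2$. With $L=\log(2+b/\log t)\ge1$, the logarithm of the number of profiles is at most
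$$b+2tbL+3t\le6tbL.$$
Finally, there are only $(t+1)^{2^b}\le2^{2\cdot2^b\log t}$ functions from subsets of $P$ to $\{0,\dots,t\}$. ∎

## 4 Complexity

We begin with the upper bound.

**Theorem 1.** *There is a constant $c$ such that VALID, with polynomial-time static constraints, can be decided in time $2^{F(cmw,\,t)}\,|I|^{O(1)}$.*

The proof is in Appendix A.2. It translates the instance into one directed graph of treewidth $O(mw)$ and stores two profiles at each bag.

For the lower bounds we use one family of shapes.

**Definition 4 (The Shapes $S_{k,t}$).** For $k,t\ge1$ let
$$p_k=(a_1/c_1)\,\|\cdots\|\,(a_k/c_k),\qquad \chi={\geqslant_t}\,p_k.(\mathit{Pad}\vee\mathsf{bit}).$$
The set $S_{k,t}$ consists of the node shapes $\langle\mathsf{bit},\mathsf{bit},\bot\rangle$ and $\langle\mathsf{val},\phi,\mathit{Root}\rangle$, where
$$\begin{aligned}\phi={}&(\mathit{Pos}\wedge\chi)\vee(\mathit{Neg}\wedge\neg\chi)\\
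&\vee(\mathit{And}\wedge\exists\mathit{left}.\mathsf{val}\wedge\exists\mathit{right}.\mathsf{val})\vee\bigl(\mathit{Or}\wedge(\exists\mathit{left}.\mathsf{val}\vee\exists\mathit{right}.\mathsf{val})\bigr).\end{aligned}$$
Capitalised words are node labels. The class $\mathcal C(k,h,t)$ consists of the instances $(G,S_{k,t})$ in which deleting at most $h$ nodes turns $G$ into a forest.

These instances have $m=\Theta(k)$ and $w\le h+1$. The shapes use only constructs inherited from SHACL. With disjunction read as a primitive, they are stratified, since the only negated constraint mentions only $\mathsf{bit}$.

**Theorem 2.** *There is an integer function $\operatorname{len}(b,t)\ge F(b/64,t)$, defined for $b\ge192$ and computable in time polynomial in $b$ and $t$, with the following property. Given $k,h,t$ with $b=kh\ge192$ and a 3-CNF formula $\Phi$ with at most $\operatorname{len}(b,t)$ variables, one can construct $(G,S_{k,t})\in\mathcal C(k,h,t)$ such that $G$ conforms to $S_{k,t}$ if and only if $\Phi$ is satisfiable. The construction takes time $(2^b\,t\,|\Phi|)^{O(1)}$, and time $(b\,|\Phi|)^{O(1)}$ if $t=1$.*

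The proof, in Appendix A.3, stores a truth assignment in a profile. Since it works for all sufficiently large $kh$ and all $t$, the resulting lower bound does not depend on a particular balance between the parameters.

**Definition 5 (Regime).** A *regime* is a sequence $(k_j,h_j,t_j)_{j\ge1}$ of triples of positive integers, computable in time polynomial in $j$. Each triple arises from its predecessor by adding 1 to one entry, and $k_jh_j$ is unbounded.

For example, a regime may fix $k$ and $t$, fix $h$ and $t$, or let $t$ follow $h^2$ or $2^h$.

**Theorem 3.** *Assume ETH. There is $\varepsilon>0$ such that, for every regime, no algorithm decides the instances of $\mathcal C(k_j,h_j,t_j)$, for all $j$, in time $2^{F(\varepsilon k_jh_j,\,t_j)}\,|I|^{O(1)}$.*

The proof is in Appendix A.4. On these classes $mw=O(k_jh_j)$. So under ETH the bound of Theorem 1 fails in every regime once $c$ is replaced by a sufficiently small positive constant. Evaluating $F$ gives the first two rows of Table 1. We next consider data complexity.

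**Corollary 1.** *For every fixed $S$, validation takes time $2^{O(w\log(w+1))}|G|^{O(1)}$. Under ETH, validation against $S_{1,2}$ is not possible in time $2^{o(w\log w)}|G|^{O(1)}$.*

*Proof.* For fixed $t\ge2$ we have $F(b,t)=\Theta(b\log b)$ as $b\to\infty$. Apply Theorem 1, and Theorem 3 with the regime $(1,j,2)$. ∎

The last row of Table 1 holds in the following form.

**Corollary 2.** *VALID can be decided in time $|I|^{2^{O(mw)}}$. Under ETH there is $b_0$ such that, for all fixed $k,h$ with $kh\ge b_0$, the instances of $\bigcup_t\mathcal C(k,h,t)$ cannot be decided in time $O\bigl(|I|^{2^{kh/128}}\bigr)$.*

*Proof.* Thresholds above $|N|+|E|+1$ can be lowered to that number. Theorem 1 then gives the upper bound.

For the lower bound, fix $b=kh\ge192$. Given $\Phi$ with $\nu$ variables, choose $t$ with $\log t=\lceil\nu/2^{\lfloor b/64\rfloor}\rceil$. For large $\nu$ we have $F(b/64,t)=2^{b/64}\log t\ge\nu$, so Theorem 2 applies. Its running time and output size are at most $2^{c_0\nu/2^{b/64}+o(\nu)}$, for an absolute constant $c_0$. The supposed algorithm would decide $\Phi$ in time $2^{c_0\nu/2^{b/128}+o(\nu)}$. This contradicts ETH once $c_0/2^{b/128}<\delta$. ∎

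The reduction also strengthens NP-hardness unconditionally.

**Corollary 3.** *Validation against $S_{1,t}$, with $t$ given in unary, is NP-complete on graphs of treewidth at most $\log|N|$.*

*Proof.* Membership in NP holds by [16]. For hardness, apply Theorem 2 with $k=1$, $h=192+64\lceil\log\nu\rceil$ and $t=\max\{2,\nu\}$. Then $F(h/64,t)\ge\nu$, and the construction takes polynomial time. The graph built in Appendix A.3 has at least $t2^h\ge2^{h+1}$ nodes and treewidth at most $h+1$. ∎

All these results also hold if only total assignments are admitted, which is the supported model semantics of [1]. The proofs cover both variants.

## 5 Shapes with Local Counting

The logarithmic factor in Corollary 1 comes from counting along compound paths. Edge shapes and edge counting, which are specific to ProGS, do not cause it. Call $S$ *local* if, in every restriction ${\geqslant_i}\,p.\psi$ with $i\ge2$, the path $p$ is an edge label or its inverse. Edge counting and paths under $\exists$ remain unrestricted.

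**Proposition 2.** *For local sets of shapes, VALID can be decided in time $(t+1)^{O(mw)}|I|^{O(1)}$.*

The proof is in Appendix A.5. For fixed local $S$ the time is $2^{O(w)}|G|^{O(1)}$. The set $S_{1,1}$ is local, so by Theorem 3 the factor $2^{O(w)}$ cannot be replaced by $2^{o(w)}$ under ETH.

## 6 Related Work

Corman, Reutter and Savković [4] introduced the semantics of partial assignments and proved NP-hardness already for stratified shapes. Seifer et al. [16] extended membership in NP to ProGS. Ahmetaj et al. [1] give the data and combined complexity of SHACL and ShEx under supported model and fixpoint semantics. Under the fixpoint semantics, SHACL validation is polynomial, and our lower bounds do not concern them. Ciszewski et al. [3] classify validation for PG-Schema, which lacks this kind of recursion. These works identify complexity classes. We know of no earlier tight treewidth bounds for ProGS or SHACL validation.

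Once static constraints are evaluated, conformance to a fixed set of shapes is expressible in monadic second-order logic. Courcelle's theorem [5] therefore gives polynomial time for fixed $S$ and $w$; see [14] for fine-grained versions of that theorem.

The closest algorithmic result is due to Pilipczuk [15]. He decides every fixed formula of existential counting modal logic in time $2^{O(w)}|G|^{O(1)}$, by predicting values that depend on the unprocessed part of the graph. Proposition 2 is a counterpart with regular paths and explicit dependence on $m$ and $t$. Focke et al. [7] obtain tight bounds for generalised domination, which also counts adjacent nodes.

Indexing a dynamic program by inner and outer classes of truncated counts is the method of Bui-Xuan, Telle and Vatshelle [2], and our algorithm follows it. The product of a graph with a path automaton is standard [6]. What we add is the count of the classes that arise from paths (Proposition 1) and a matching encoding (Lemma 4).

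Lower bounds of the form $2^{\Omega(w\log w)}$ were developed by Lokshtanov, Marx and Saurabh [13]. Reading many variables through a small separator appears in [15]. Foucaud et al. [8] address objects by subsets of a logarithmic separator to prove double-exponential lower bounds for problems in NP. Knop, Pilipczuk and Wrochna [10] compress formulas into few counting constraints. Our reduction draws on these ideas, with an encoding that is optimal for every threshold up to a constant factor in the number of points. For general background on ETH lower bounds, see [12].

## 7 Concluding Remarks

Under ETH, the cost of validating ProGS shapes is governed by the number of $t$-profiles on $\Theta(mw)$ points. The same bound is already needed for two SHACL shapes whose paths have length at most two.

We have not determined the best constant $c$. For large thresholds this constant appears in the second exponent, so finding it under a stronger hypothesis would be of interest. We also leave open whether the bounds can be attained in polynomial space on graphs of small treedepth.

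## A Proofs

### A.1 Growth of $F$

**Lemma 1.** *$F$ is non-decreasing in $b$. For $b\ge1$:*

1. *$F(b,t)\ge b$, and $F(Kb,t)\ge K\,F(b,t)$ for every integer $K\ge1$.*
2. *If $t\ge2$, then $F(b,t+1)\le2F(b,t)$.*
3. *If $t\ge2$, then $F(b,t)\ge b\max\{\log b,\log t\}$.*

*Proof.* Monotonicity and the case $t=1$ are clear. For $t\ge2$ we check each term of the minimum. Put $L=\log(2+b/\log t)\ge1$.

Item 1 follows from $2^b\ge b$ and $2^{Kb}\ge K2^b$. Item 2 follows from $t+1\le2t$ and $\log t\le\log(t+1)\le2\log t$.

For item 3, both terms are at least $b\log t$. The first is at least $b\log b$ because
$$tL\ge(t-1)+L\ge\log\log t+\log(b/\log t)=\log b.$$
The second is at least $2^b\ge b\log b$. ∎

### A.2 The Algorithm

**Definition 6 (Counting Network).** A *counting network* with cap $t$ consists of a directed graph $D$ and a set $U$ of sinks of $D$, called *switches*. Each switch $u$ has a vertex $\operatorname{pr}(u)$, its *probe*, and a polynomial-time condition $C_u\subseteq\{\text{on},\text{off}\}\times\{0,\dots,t\}$.

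Let $R(A)$ be the set of vertices reachable from $A$, including $A$ itself. Given $X\subseteq U$, a switch $u$ is *on* if $u\in X$, and its *count* is $\min\{t,|X\cap R(\{\operatorname{pr}(u)\})|\}$. The set $X$ is a *solution* if the state and count of every switch satisfy its condition.

A *decomposition* of the network is a tree decomposition of the undirected graph on the vertices of $D$ formed by the arcs and the pairs $\{u,\operatorname{pr}(u)\}$.

**Lemma 2.** *Given $(G,S)$ and a tree decomposition of $G$ with bags of size at most $2w+2$, one can construct in polynomial time a counting network with cap $t$ and a decomposition with bags of size $O(mw)$. The network has a solution if and only if $G$ conforms to $S$.*

*Proof.* Consider every occurrence $\phi$ of a subconstraint in $S$, every element $x$ of the matching kind, and $\theta\in\{0.5,1\}$. Create a switch $\langle\phi,x,\theta\rangle$, intended to be on exactly if $\llbracket\phi\rrbracket^{\Sigma,x}\ge\theta$. Also create its *complement*, a switch whose probe has a single arc, to $\langle\phi,x,\theta\rangle$, and which is on exactly if its count is 0. All probes are fresh vertices. The other arcs and conditions are as follows.

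| $\phi$ | The probe of $\langle\phi,x,\theta\rangle$ has arcs to | On exactly if |
|---|---|---|
| static | nothing | $\phi$ holds at $x$ |
| $s$ | $\langle\phi_s,x,\theta\rangle$ | count $\ge1$ |
| $\neg\psi$ | $\langle\psi,x,1.5-\theta\rangle$ | count $=0$ |
| $\psi_1\wedge\psi_2$ | the complements of $\langle\psi_1,x,\theta\rangle$ and $\langle\psi_2,x,\theta\rangle$ | count $=0$ |
| ${\Leftarrow}\psi$ (${\Rightarrow}\psi$) | $\langle\psi,n,\theta\rangle$ for the source (destination) $n$ of $x$ | count $\ge1$ |
| ${\geqslant_i^\leftarrow}\psi$ (${\geqslant_i^\rightarrow}\psi$) | $\langle\psi,e,\theta\rangle$ for all $e$ entering (leaving) $x$ | count $\ge i$ |
| ${\geqslant_i}\,p.\psi$ | the vertex $(\phi,\theta,q_0,x)$ defined next | count $\ge i$ |

For $\phi={\geqslant_i}\,p.\psi$, push the inverses in $p$ down to the labels. Take an automaton for the resulting regular expression, with empty moves, $O(|p|)$ states and initial state $q_0$. Create a vertex $(\phi,\theta,q,n)$ for each state $q$ and node $n$. Add an arc from it to $(\phi,\theta,q',n')$ if the automaton has one of the following moves from $q$ to $q'$:

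- an empty move, where $n=n'$;
- an $l$-move, where an edge labelled $l$ leads from $n$ to $n'$;
- an $l^-$-move, where an edge labelled $l$ leads from $n'$ to $n$.

If $q$ is accepting, also add an arc to $\langle\psi,n,\theta\rangle$. The switches reachable from $(\phi,\theta,q_0,x)$ are then exactly the $\langle\psi,n,\theta\rangle$ with $n\in\llbracket p\rrbracket^x$.

For each atom $s(x)$ add a *guard* switch, which must be off and have positive count. Its probe has arcs to $\langle\phi_s,x,0.5\rangle$ and to the complement of $\langle\phi_s,x,1\rangle$. It ensures that if $\langle\phi_s,x,1\rangle$ is on, so is $\langle\phi_s,x,0.5\rangle$. If only total assignments are admitted, add a second guard for the converse. If $x$ is a target of $s$, require in addition that $\langle\phi_s,x,1\rangle$ is on.

A strictly faithful assignment gives a solution by the intended meaning. Conversely, take a solution. Let $\Sigma(s(x))$ be the largest $\theta$ for which $\langle\phi_s,x,\theta\rangle$ is on, and 0 if there is none. By structural induction, every switch $\langle\phi,x,\theta\rangle$ has its intended meaning under $\Sigma$. For a shape name this follows from the definition of $\Sigma$ and the guard. The other cases are the rows of the table. Taking $\phi=\phi_s$ shows that $\Sigma$ is strictly faithful.

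To obtain the decomposition, first attach for each edge of $G$ a new leaf bag containing the edge and its ends. Every vertex of the network belongs to one element, namely the one in its name or in the name of its switch or atom. Each element has $O(m)$ vertices. Every arc and every pair $\{u,\operatorname{pr}(u)\}$ joins vertices whose elements share a bag. Replacing each element by its vertices therefore gives the required decomposition. ∎

**Lemma 3.** *Given a counting network with cap $t$ and a decomposition with bags of size at most $b$, one can decide whether it has a solution in time $2^{O(F(b,t))}$ times a polynomial.*

*Proof.* For each switch $u$, attach a new leaf with bag $\{u,\operatorname{pr}(u)\}$, called the leaf of $u$. Root the tree at one of the old nodes, and duplicate bags so that each tree node has at most two children. Let $B_\tau$ be the bag of $\tau$, and let $U_\tau$ be the set of switches whose leaves lie in the subtree of $\tau$. For $Y\subseteq U$ define
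$$\pi_\tau(Y)(A)=\min\{t,|Y\cap R(A)|\}\qquad(A\subseteq B_\tau),$$
where reachability refers to the whole of $D$. This is the $t$-profile of the sets $\{v\in B_\tau:u\in R(\{v\})\}$ for $u\in Y$. By Proposition 1, $\pi_\tau$ takes at most $\kappa=2^{6F(b,t)}$ values.

We use two operations. The first, $\oplus$, is pointwise addition truncated at $t$. For disjoint $Y$ and $Y'$,
$$\pi_\tau(Y\cup Y')=\pi_\tau(Y)\oplus\pi_\tau(Y').\tag{1}$$
The second transfers a profile $f$ on $B_\tau$ to another bag: $(f{\restriction}\tau')(A)=f(R(A)\cap B_\tau)$ for $A\subseteq B_{\tau'}$. If $\tau$ lies on the tree path from $\tau'$ to the leaf of every $u\in Y$, then
$$\pi_{\tau'}(Y)=\pi_\tau(Y){\restriction}\tau'.\tag{2}$$
Indeed, every directed path from $A\subseteq B_{\tau'}$ to $Y$ meets $B_\tau$, so $Y\cap R(A)=Y\cap R(R(A)\cap B_\tau)$.

Label each tree node with a pair $(f_\tau,g_\tau)$, subject to the following rules. An empty sum is the zero function.

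- (a) At the leaf $\tau$ of $u$, either $f_\tau=\pi_\tau(\{u\})$ and we call $u$ on, or $f_\tau=0$ and we call $u$ off. These two profiles differ at $\{u\}$.
- (b) At any other node, $f_\tau=\bigoplus_\alpha f_\alpha{\restriction}\tau$, over the children $\alpha$ of $\tau$.
- (c) At the root, $g_\tau=0$. For a child $\alpha$ of $\tau$, we have $g_\alpha=(g_\tau{\restriction}\alpha)\oplus\bigoplus_\beta f_\beta{\restriction}\alpha$, over the siblings $\beta$ of $\alpha$.
- (d) At the leaf $\tau$ of $u$, the state of $u$ and the number $(f_\tau\oplus g_\tau)(\{\operatorname{pr}(u)\})$ satisfy $C_u$.

The choices in (a) amount to a set $X\subseteq U$. By (1) and (2), rule (b) forces $f_\tau=\pi_\tau(X\cap U_\tau)$, from the leaves upwards. Rule (c) then forces $g_\tau=\pi_\tau(X\setminus U_\tau)$, from the root downwards. The number in (d) is therefore the count of $u$. So a labelling satisfying (a)–(d) exists if and only if the network has a solution.

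To find one, first compute the sets $\{\pi_\tau(Y):Y\subseteq U_\tau\}$ upwards, by applying (b) to all combinations. Then compute the sets $\{\pi_\tau(Y):Y\subseteq U\setminus U_\tau\}$ downwards, by applying (c). This is correct because the combined profiles concern disjoint sets of switches. It leaves at most $\kappa^2$ candidate labels per node.

Each rule involves only a node and its children. One more upward pass, trying at most $\kappa^6$ combinations per node, therefore finds the labels that extend to their subtrees. Accept if the root has such a label. Each profile is a table with at most $2^b\le\kappa$ entries, so the total time is $\kappa^{O(1)}$ times a polynomial. ∎

*Proof of Theorem 1.* Compute a tree decomposition by [11], and apply Lemmas 2 and 3. The time is $2^{O(w)+O(F(c'mw,t))}|I|^{O(1)}$ for a constant $c'\geq1$. By Lemma 1(1), the exponent is at most $F(cmw,t)$ for a large enough constant $c$. ∎

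### A.3 The Reduction

A *test* is a statement $f(A)\ge i$ about a $t$-profile $f$, where $0\le i\le t$. Any condition on two values $f(A)$ and $f(A')$ can be written as a Boolean formula with $O(t^2)$ tests, by listing the admissible pairs of values.

**Definition 7 (Code).** A *code* of length $\nu$ on $P$ consists of a family $\mathcal T$ of subsets of $P$ and Boolean formulas $d_1,\dots,d_\nu$ over tests, called *decoders*. Every word in $\{0,1\}^\nu$ must equal $(d_1(f),\dots,d_\nu(f))$ for the $t$-profile $f$ of some subfamily of $\mathcal T$.

**Lemma 4.** *For $b\ge192$ and $t\ge1$ there is a code on $b$ points of length $\operatorname{len}(b,t)\ge F(b/64,t)$. Its length can be computed in time polynomial in $b$ and $t$. The code can be constructed in time $(2^bt)^{O(1)}$, and in time $b^{O(1)}$ if $t=1$.*

*Proof.* For $t=1$, let $\mathcal T$ consist of the singletons, and use the $b$ decoders $f(\{u\})\ge1$.

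For $t\ge2$, let $\mathcal T$ contain $t$ copies of every subset of $P$. A *block* of order $\ell\geq0$ consists of $2\ell+1$ points, namely $\star$ and the points $(i,0),(i,1)$ for $i\in[\ell]$. For an *address* $a\in\{0,1\}^\ell$ put
$$T_a=\{\star\}\cup\{(i,a_i):i\in[\ell]\},\qquad A_a=\{(i,1-a_i):i\in[\ell]\}.$$
The set $\{\star\}$ meets every $T_{a'}$, whereas $A_a$ meets $T_{a'}$ exactly if $a'\ne a$.

*Case 1: $b<16\log t$.* Use one block of order $\ell=\lfloor b/32\rfloor$, and put $r=\lfloor\log t\rfloor-\ell$. Since $\ell<(\log t)/2$ and $\log t>12$, we have $r\ge(\log t)/4$.

Read a word of length $2^\ell r$ as one number $0\le x(a)<2^r$ for each address. Encode it by taking $x(a)$ copies of $T_a$. The family has fewer than $2^{\ell+r}\le t$ members, so no count is truncated, and
$$x(a)=f(\{\star\})-f(A_a).$$
Each bit of $x(a)$ is thus a condition on two values of $f$. As $b\ge192$, the length satisfies
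$$2^\ell r\ge2^{b/32-3}\log t\ge2^{b/64}\log t\ge F(b/64,t).$$

*Case 2: $b\ge16\log t$.* Put $y=b/(16\log t)\ge1$, $\ell=\lfloor\log t\rfloor-1$ and $r=2+\lfloor\log y\rfloor$. Use disjoint blocks of order $\ell$, one for each $\mu\in\{0,1\}^r$, and mark their points and sets with a superscript $\mu$. Together they occupy at most $4y\cdot2\log t=b/2$ points. Choose $\lfloor b/2\rfloor$ of the other points as *data points*.

Read a word of length $\lfloor b/2\rfloor2^\ell r$ as one value $x(u,a)\in\{0,1\}^r$ for each data point $u$ and address $a$. Encode it by the family with one member
$$M_{\mu,a}=T^\mu_a\cup\{u:x(u,a)=\mu\}$$
for each pair $(\mu,a)$.

Every data point lies in exactly $2^\ell$ members, and so does every point $\star^\mu$. Hence $\{u,\star^\mu\}$ meets at most $2^{\ell+1}\le t$ members. The set $\{u\}\cup A^\mu_a$ meets the same members, except that it misses $M_{\mu,a}$ when $u\notin M_{\mu,a}$. Neither count is changed by truncation, so
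$$x(u,a)=\mu\quad\Longleftrightarrow\quad f(\{u\}\cup A^\mu_a)=f(\{u,\star^\mu\}).$$
The decoder for the $j$-th bit of $x(u,a)$ is the disjunction of these equations over all $\mu$ with $\mu_j=1$.

Finally, $2^\ell\ge t/4$ and $r\ge\max\{2,1+\log y\}\ge\log(2+y)$. The length is therefore at least
$$\frac{tb}{12}\log(2+y)\ge F(b/16,t)\ge F(b/64,t).$$

In both cases the explicit descriptions give the stated time bounds. ∎

*Proof of Theorem 2.* Take the code of Lemma 4 on $P=[h]\times[k]$. Replace the $j$-th variable of $\Phi$ by $d_j$, push negations down to the tests, and make all conjunctions and disjunctions binary. Constants can be written with the test $f(\emptyset)\ge0$. Call the resulting formula $\Psi$.

A profile satisfying $\Psi$ decodes to an assignment satisfying $\Phi$. Conversely, every assignment is decoded from some subfamily. So $\Phi$ is satisfiable if and only if the profile of some subfamily of $\mathcal T$ satisfies $\Psi$.

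The graph $G$ has the following parts.

1. There are $h$ *hubs* $y_1,\dots,y_h$.
2. Each member $T$ of $\mathcal T$ has its own *memory node* $z_T$. For each $(g,j)\in T$, an edge labelled $c_j$ leads from $y_g$ to $z_T$.
3. The syntax tree of $\Psi$ is included, with edges $\mathit{left}$ and $\mathit{right}$ from parents to children. Inner nodes are labelled $\mathit{And}$ or $\mathit{Or}$. A leaf is labelled $\mathit{Pos}$ for a test and $\mathit{Neg}$ for a negated test. The root also has the label $\mathit{Root}$.
4. Let $q$ be a leaf whose test is $f(A)\ge i$. For each $(g,j)\in A$, an edge labelled $a_j$ leads from $q$ to $y_g$. An edge labelled $a_1$ leads from $q$ to a fresh node. From that node, edges labelled $c_1$ lead to $t-i$ fresh nodes labelled $\mathit{Pad}$.

There are no other labels. Deleting the hubs leaves a forest, and the construction takes the stated time. For a leaf $q$ as in part 4, the set $\llbracket p_k\rrbracket^q$ consists of its $t-i$ padding nodes and the memory nodes $z_T$ with $T\cap A\ne\emptyset$. Hence, for every assignment $\Sigma$ and $\theta\in\{0.5,1\}$,
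$$\llbracket\chi\rrbracket^{\Sigma,q}\ge\theta\iff\bigl|\{z_T:T\cap A\ne\emptyset,\ \Sigma(\mathsf{bit}(z_T))\ge\theta\}\bigr|\ge i.\tag{3}$$

Suppose that the profile $f$ of a subfamily satisfies $\Psi$. Set $\mathsf{bit}$ to 1 on the memory nodes of the subfamily and to 0 elsewhere. On each node of the syntax tree, set $\mathsf{val}$ to the truth value of its subformula under $f$, and set it to 0 elsewhere. By (3) and $i\le t$, this total assignment is strictly faithful.

Conversely, let $\Sigma$ be strictly faithful. Let $f$ be the profile of the members $T$ with $\Sigma(\mathsf{bit}(z_T))=1$. We show by induction that $f$ satisfies every subformula at whose node $\mathsf{val}$ has value 1.

- At a $\mathit{Pos}$ leaf, $\chi$ has value 1, so (3) gives $f(A)\ge i$.
- At a $\mathit{Neg}$ leaf, $\chi$ has value 0, so (3) with $\theta=1$ gives $f(A)<i$.
- At an $\mathit{And}$ node both children have value 1, and at an $\mathit{Or}$ node at least one does.

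The root is a target, so $f$ satisfies $\Psi$. ∎

The graph has no properties and no two edges with the same label and ends. It therefore represents an RDF graph. Turning its six node labels into class nodes would add at most six to the treewidth.

### A.4 The Lower Bound

*Proof of Theorem 3.* Let $\delta$ be the constant of ETH. Fix an integer $K\ge4/\delta$ and put $\varepsilon=1/(128K)$. Suppose that an algorithm as in the theorem exists for some regime, and write $b_j=k_jh_j$.

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and no repeated clauses, so that $|\Phi|=\nu^{O(1)}$. Find the least $j$ with $b_j\ge192$ and $\operatorname{len}(b_j,t_j)\ge\nu$. It exists because $\operatorname{len}(b,t)\ge b/64$. Both $j$ and $b_j$ tend to infinity with $\nu$.

For large $\nu$ we therefore have $b_{j-1}\ge\max\{192,128K\}$, and $t_{j-1},t_j$ are either both 1 or both at least 2. Also $b_j\le2b_{j-1}$. Put $\gamma=b_j/128$. By Lemma 1 and the minimality of $j$,
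$$F(\gamma,t_j)\le2F(b_{j-1}/64,t_{j-1})\le2\operatorname{len}(b_{j-1},t_{j-1})<2\nu.\tag{4}$$

Apply Theorem 2 with the parameters $(k_j,h_j,t_j)$. If $t_j=1$, then $b_j<256\nu$ and the construction takes polynomial time. Otherwise, (4) and Lemma 1(3) give $\gamma\le2\nu/\log\gamma$ and $\log t_j\le2\nu/\gamma$. Thus $b_j+\log t_j=o(\nu)$, and the construction takes time $2^{o(\nu)}$. Since $j\le k_j+h_j+t_j$, the search for $j$ also takes time $2^{o(\nu)}$.

Finally, Lemma 1(1) and (4) give
$$F(\varepsilon b_j,t_j)=F(\gamma/K,t_j)\le2\nu/K\le\delta\nu/2.$$
The supposed algorithm thus decides $\Phi$ in time $2^{\delta\nu/2+o(\nu)}$, contradicting ETH. ∎

### A.5 Local Shapes

*Proof of Proposition 2.* For each edge label $l$ take a fresh label $\hat l$. For each ordered pair of nodes joined by an $l$-edge, add $\hat l$ to exactly one such edge. Then ${\geqslant_i}\,l.\psi$ is equivalent to ${\geqslant_i^\rightarrow}(\hat l\wedge{\Rightarrow}\psi)$, and ${\geqslant_i}\,l^-.\psi$ is equivalent to ${\geqslant_i^\leftarrow}(\hat l\wedge{\Leftarrow}\psi)$. After this replacement, every restriction with threshold at least 2 counts edges. The length grows by a constant factor, and $w$ is unchanged.

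Build the network of Lemma 2. For each edge-counting restriction $\phi$ with argument $\psi$, each edge $e$ and each $\theta$, add a *copy* switch. Its probe has one arc, to $\langle\psi,e,\theta\rangle$, and it is on exactly if its count is positive. Redirect the arcs from the probes of the switches $\langle\phi,n,\theta\rangle$ to these copies. Bags still have size at most $b=O(mw)$.

Let $D_2$ consist of the redirected probes and the copies, and let $D_1$ be the rest of the network. No arc joins the two parts. A condition whose probe lies in $D_1$ only distinguishes zero from positive counts. Since each edge has one source and one destination, $D_2$ is a disjoint union of stars, with probes as centres and copies as leaves.

Run the algorithm of Lemma 3 with each profile replaced by a pair: a 1-profile on $B_\tau\cap D_1$ and a $t$-profile on $B_\tau\cap D_2$. Identities (1) and (2) hold in each component, so the algorithm remains correct.

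The first component takes at most $2^b$ values. For a set $Y$ of switches, the second is determined by two kinds of data:

- for each copy in $B_\tau$, whether it belongs to $Y$;
- for each centre in $B_\tau$, the number of its leaves in $Y\setminus B_\tau$, truncated at $t$.

It therefore takes at most $(t+1)^b$ values. The algorithm runs with $\kappa=2^b(t+1)^b=(t+1)^{O(mw)}$, which proves the bound. ∎
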